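\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}\def\P{\mathbb P}\def\E{\mathbb E}\def\X{\mathbb X}
\def\Z{\mathcal Z}\def\B{\mathcal B}\def\F{\mathcal F}\def\K{\mathcal K}
\def\Pa{\mathcal P}\def\one{\mathbf 1}\def\tO{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}

\title{The Bernstein--von Mises theorem on the boundary for multivariate Hawkes processes with histogram priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

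\begin{document}
\maketitle

\begin{abstract}
We study the posterior distribution of smooth linear functionals of a stationary linear Hawkes process, observed up to time $T$, when the prior forces the interaction functions to be nonnegative and the true ones vanish on a set of positive measure. The true functions are bounded, compactly supported and $\beta$-smooth in $L_1$, with $1/2<\beta\le1$. The prior is a histogram with a deterministic number $J$ of bins, $T^{1/(2\beta+1)}\log T\le J\le T^{1/2-\delta}$, whose heights have a density behaving like $\theta^{a-1}$ at zero. For fixed $a\ge1$, the joint posterior is asymptotically a weighted truncated Gaussian. The marginal posteriors are nevertheless asymptotically Gaussian, and are displaced by $\sqrt{J/T}$ times a coefficient given by a nonlinear integral equation. Unless this coefficient vanishes, the coverage of credible intervals tends to zero. When the true functions leave zero at finitely many points and at least linearly, we find a sharp transition. A Bernstein--von Mises theorem holds for all these functionals, with the efficiency bound of the model in which the zero set is known, if and only if $a\sqrt{J\log J}\to0$. This condition is met by the binned gamma process. We also obtain the limit law at the transition.
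\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Hawkes processes}

A linear multivariate Hawkes process \cite{H71} is a point process $N=(N^1,\dots,N^K)$ on $\R$ with predictable intensities
\begin{equation}\label{intensity}
\lambda^k_t(f)=\nu_k+\sum_{l=1}^K\int_{[t-A,t)}h_{l,k}(t-s)\,dN^l_s,\qquad 1\le k\le K .
\end{equation}
The parameter $f=(\nu,h)$ consists of background rates $\nu_k>0$ and interaction functions $h_{l,k}\ge0$ on $(0,A]$. The quantities usually reported are linear functionals of $f$, above all the rates $\nu_k$ and the strengths $\rho_{l,k}=\int h_{l,k}$.

Posterior contraction rates for $f$ were obtained in \cite{DRR,SRR}. Duverger and Rousseau \cite{DR} then found the efficiency bound for smooth functionals and proved a semiparametric Bernstein--von Mises (BvM) theorem. For priors on nonnegative functions, they verify its conditions when all the true $h_{l,k}$ are bounded away from zero. This excludes a network with a missing edge, an interaction with a delay, and an interaction whose range is shorter than $A$. They handle such cases by moving to a nonlinear model and letting the prior charge negative functions. What happens under a nonnegative prior is left open in the discussion following their Theorem~3.2, where a truncated Gaussian limit is suggested for the whole parameter.

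In fixed dimension, posteriors on the boundary were described by Bochkina and Green \cite{BG}, who allow prior densities of order $\theta^{a-1}$ at zero, and more recently by Brunel \cite{Br}. In those results the constraints change the shape of the limit but do not slow down the rate. Katsevich \cite{Ka} obtains Gaussian approximations when the squared dimension is small compared with the sample size, at interior points. Our problem has a number of active constraints that tends to infinity. Oracle BvM theorems are known in sparse regression for priors with atoms at zero \cite{CSV}, and Dirichlet parameters are known to decide whether superfluous mixture components are emptied \cite{RM}. We are not aware of an earlier limit theorem for functionals under a continuous prior with a diverging number of active constraints.

\subsection{Our contribution}

We solve the boundary problem for histogram priors with $J=J_T$ bins, where $T^{1/(2\beta+1)}\log T\le J\le T^{1/2-\delta}$ and $\beta\in(1/2,1]$ is the $L_1$-smoothness of the truth. Jumps are allowed. The answer depends on the exponent $a=a_T$ of the prior density at zero.

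First let $a\ge1$ be fixed; exponential and truncated Gaussian heights have $a=1$. Theorem \ref{th:joint} confirms the truncated Gaussian approximation, in total variation. The truncation is however invisible in the shape of the marginals. By Theorem \ref{th:fixed}, the posterior of a functional is asymptotically Gaussian, with spread $T^{-1/2}$ and a displacement on the scale $\sqrt{J/T}$. We compute the displacement and the variance. They affect the functionals that are in the interior of their own range as well, such as $\nu_k$.

Next let $a$ depend on $T$, and assume that the true functions leave zero at finitely many points and at least linearly. Theorem \ref{th:small} and Corollary \ref{cor:iff} give the following classification when the zero set has positive measure.
\begin{itemize}
\item If $a\sqrt{J\log J}\to0$, the BvM property holds with the variance that would be optimal if the graph, the delays and the ranges were known. This variance is at most the bound of \cite{DR}, and is in general smaller.
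\item If $a\sqrt{J\log J}\to\tau\in(0,\infty)$, the limit is the same Gaussian law, shifted by an explicit multiple of $\tau$.
\item If $a\sqrt{J\log J}\to\infty$, there are smooth functionals whose posterior does not contract at rate $T^{-1/2}$.
\end{itemize}
The reason is that each bin in the zero set receives a posterior height of order $\sqrt{J/T}$ when $a$ is fixed, and these errors all have the same sign. For small $a$ their average is multiplied by a factor of order $a\sqrt{\log(1/a)}$, which yields the threshold.

Three ideas in the proofs come from earlier work. The translation argument in the directions where no constraint is active is that of Castillo and Rousseau \cite{CR}. Controlling the gradient of the likelihood remainder, and then using concentration of measure, is familiar from high-dimensional Laplace approximation \cite{Ka}. Mean-field equations for posteriors appear in \cite{MS}, and corresponding central limit theorems in \cite{LDM}, for linear regression with product priors. Here the interaction between bins need not be small. We also need no regularity of the least favourable direction, thanks to a total variation estimate on Palm distributions.

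Section \ref{sec:eff} introduces the limiting objects and Section \ref{sec:main} states the main results. Section \ref{sec:score} collects the properties of the likelihood on which they rest, and Section \ref{sec:disc} is a discussion. The proofs occupy Sections \ref{sec:pf2} to \ref{sec:tech} and the Appendix.

\subsection{Setup and notations}

We regard $f$ as a single function. Let $\X$ be the disjoint union of $K$ atoms $o_1,\dots,o_K$ of unit mass and of $K^2$ segments $\{(l,k)\}\times(0,A]$ carrying Lebesgue measure. Set $f(o_k)=\nu_k$ and $f(l,k,y)=h_{l,k}(y)$. Integrals and the norms $\|\cdot\|_p$ refer to $\X$, and $\ip\cdot\cdot$ and $\|\cdot\|$ to $L_2(\X)$. Define
\[
\omega^k_t=\delta_{o_k}+\sum_l\sum_{s\in N^l\cap[t-A,t)}\delta_{(l,k,t-s)},\qquad
\lambda^k_t(g)=\omega^k_t(g)=\int g\,d\omega^k_t,\qquad n_t=\omega_t^k(\X).
\]
We observe on $[-A,T]$ the stationary process with parameter $f^0$ and law $\P_0$. The conditional log-likelihood is
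\[
L_T(f)=\sum_k\Big(\int_0^T\log\lambda^k_t(f)\,dN^k_t-\int_0^T\lambda^k_t(f)\,dt\Big).
\]
The following is assumed throughout.

\begin{assumption}[H]
The rates $\nu^0_k$ are positive, the functions $h^0_{l,k}$ are nonnegative and bounded, and the matrix $\rho^0$ has spectral radius less than one. For some $\beta\in(1/2,1]$, the functions extended by zero to $\R$ satisfy $\int|h^0_{l,k}(y+t)-h^0_{l,k}(y)|\,dy\le C|t|^\beta$ for all $t$.
\end{assumption}

This covers $\beta$-H\"older functions on $(0,A]$ and, with $\beta=1$, functions of bounded variation. The zero set is $\Z=\{f^0=0\}$. We consider functionals $\Psi(f)=\ip\psi f$ with $\psi$ \emph{admissible}, that is, $\beta$-H\"older on each segment. These include $\nu_k$ and $\rho_{l,k}$.

Positive constants $c,C$ may change from line to line and do not depend on $T$. We put $\ell=\log T$, and $\tO(x)$ stands for $O(\ell^Cx)$. A sequence of events is \emph{overwhelming} if the complements have probability $O(T^{-p})$ for every $p$. The bounded Lipschitz distance is $d_{BL}$, and $G$ is a standard normal variable.

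\section{Semiparametric efficiency on the boundary}\label{sec:eff}
\subsection{The information operator and the oracle bound}

Let $dM^k_t=dN^k_t-\lambda^k_t(f^0)dt$. The score and the information operator of \cite{DR} are
\[
W_T(g)=\frac1{\sqrt T}\sum_k\int_0^T\frac{\lambda^k_t(g)}{\lambda^k_t(f^0)}dM^k_t,\qquad
\ip g{\Gamma g'}=\sum_k\E_0\frac{\lambda^k_0(g)\lambda^k_0(g')}{\lambda^k_0(f^0)} ,
\]
and $W_T(g)$ converges in law to $\mathcal N(0,\ip g{\Gamma g})$. The numerator defining $\Gamma$ is a sum over pairs of points of $\omega^k_0$. Separating equal points from distinct ones gives
\begin{equation}\label{DQ}
\Gamma=D+Q,\qquad c\le D(x)\le C,\qquad 0\le Q(x,x')\le C,\qquad \Gamma\ge cI,
\end{equation}
where $D$ is a multiplication operator and $Q$ is an integral operator with a symmetric kernel. See \cite[Section 2]{DR}, or the proof of Lemma \ref{lem:det} below. In the notation of \cite{DR}, $D=\mu^0_lp_{l,k}$ on the segment $(l,k)$.

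The efficiency bound for $\Psi$ is $V=\ip\psi{\Gamma^{-1}\psi}$. If $\Z$ is known, only directions vanishing on $\Z$ remain. The least favourable one is the unique $g^o\in L_2$ such that $g^o=0$ on $\Z$ and $\Gamma g^o=\psi$ off $\Z$. We set
\[
V^o=\ip{g^o}{\Gamma g^o},\qquad
\widehat\Psi^o_T=\Psi(f^0)+\frac{W_T(g^o)}{\sqrt T},\qquad
\psi^\perp=\psi-\Gamma g^o .
\]
Thus $V^o$ is the bound when $\Z$ is known, $\widehat\Psi^o_T$ is the expansion of an efficient estimator in that submodel, and $\psi^\perp$ is supported in $\Z$.

\subsection{The boundary equation}

For $a>0$ and $y\in\R$, let $\mathsf P_{a,y}$ be the law on $(0,\infty)$ with density $u^{a-1}e^{yu-u^2/2}/z_a(y)$. Its mean is $m_a(y)=z_{a+1}(y)/z_a(y)$ and its variance is $m_a'(y)$. Put $\bar m_a(s)=\E\,m_a(s+G)$ and consider the equation
\begin{equation}\label{MF}
\Gamma b=0\ \text{ off }\Z,\qquad
b=D^{-1/2}\,\bar m_a\big(-D^{-1/2}Qb\big)\ \text{ on }\Z .
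\end{equation}

\begin{proposition}\label{prop:MF}
Let $a\ge1$. Equation \eqref{MF} has a unique solution $b=b_a$ in $L_2$. It is bounded, positive on $\Z$, and satisfies $\ip\psi b=\int_\Z\psi^\perp b$. The function
\[
\Lambda_a=\one_\Z\,D\,\Big(\frac1{\bar m_a'(-D^{-1/2}Qb)}-1\Big)
\]
is bounded, and is positive on $\Z$. The number $V_a=\ip\psi{(\Gamma+\Lambda_a)^{-1}\psi}$ satisfies $V^o\le V_a\le V$, and both inequalities are strict unless $\psi^\perp=0$.
\end{proposition}

\section{Main results for Bayesian inference}\label{sec:main}
\subsection{Prior model}

Cut each segment into $J$ bins of length $\Delta=A/J$. The bins and the atoms are the \emph{cells} $I_j$, and $\B$ is the set of indices of the bins. A \emph{step function} is constant on every cell. The prior $\Pi$ is carried by nonnegative step functions $f=\sum_j\theta_j\one_{I_j}$, and the posterior $\Pi(\cdot\,|N)$ is proportional to $e^{L_T}\Pi$. Let $P_T$ be the orthogonal projection on step functions, and let $f^*=P_Tf^0$ have heights $\theta^*_j$.

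\begin{assumption}[P]
The numbers $J=J_T$ and $a=a_T$ are deterministic and, for some $\delta>0$,
\[
T^{1/(2\beta+1)}\log T\le J\le T^{1/2-\delta},\qquad T^{-C}\le a\le C .
\]
The vector $\theta$ has probability density $e^{-\chi_T(\theta)}\prod_{j\in\B}\theta_j^{a-1}$ on the nonnegative orthant, where $\chi_T$ takes values in $(-\infty,\infty]$. On $\{\theta\ge0:\max_j|\theta_j-\theta^*_j|\le c\}$, the function $\chi_T$ is $C^1$, with $\max_j|\partial_j\chi_T|\le C$ and $\chi_T\le CJ\log T$.
\end{assumption}

Examples are given in Section \ref{sec:ex}. We shall use local coordinates. With $\varpi_j=|I_j|^{1/2}$ and $e_j=\one_{I_j}/\varpi_j$, write
\[
f=f^*+\frac v{\sqrt T},\qquad v=\sum_jv_je_j,\qquad
u_j=\sqrt T\varpi_j\theta_j=u_j^*+v_j,\qquad u_j^*=\sqrt T\varpi_j\theta_j^* .
\]
A step function is identified with its coordinates in the orthonormal family $(e_j)$. The norm $\|v\|_\infty=\max_j|v_j|/\varpi_j$ is always that of the function. Let $Y$ be the gradient and $-H$ the Hessian of $v\mapsto L_T(f)$ at $v=0$, and put
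\[
q(v)=\ip Yv-\tfrac12\ip v{Hv}.
\]

\subsection{Priors with a fixed exponent}

The results of this subsection need no assumption on the set $\Z$. When $H$ is positive definite, which has probability tending to one, let $\widetilde\Pi$ be the law of $v$ with density proportional to
\[
e^{q(v)}\prod_{j\in\B}u_j^{a-1}\one_{u_j>0}.
\]
For $a=1$, this is a Gaussian law conditioned on $h\ge0$.

\begin{theorem}\label{th:joint}
Assume (H) and (P), with $a\ge1$ fixed. The total variation distance between the posterior law of $v$ and $\widetilde\Pi$ tends to zero in $\P_0$-probability.
\end{theorem}

\begin{theorem}\label{th:fixed}
Assume (H) and (P), with $a\ge1$ fixed. Let $\psi\ne0$ be admissible, and let $\widehat\Psi^\Pi_T$ be the posterior median of $\Psi(f)$. Then, in $\P_0$-probability,
\begin{gather*}
d_{BL}\Big(\mathcal L\big(\sqrt T(\Psi(f)-\widehat\Psi^\Pi_T)\,\big|\,N\big),\ \mathcal N(0,V_a)\Big)\to0,\\
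\sqrt{AT/J}\,\big(\widehat\Psi^\Pi_T-\Psi(f^0)\big)\to\ip\psi{b_a}.
\end{gather*}
In particular, if $\ip\psi{b_a}\ne0$, the coverage of an equal-tailed credible interval of any fixed level tends to zero.
\end{theorem}

When $|\Z|>0$ we have $b_a\neq0$, so the functionals that escape this conclusion form a hyperplane. If $h^0_{l,k}=0$, the strength $\rho_{l,k}$ is never among them. Its posterior is asymptotically Gaussian, and the distance from its centre to zero is of order $\sqrt J$ times its spread.

\subsection{The BvM property}

A small exponent $a$ shrinks small heights towards zero, including those that are truly positive. The next assumption limits their number.

\begin{assumption}[M]
There is a finite set $E\subset[0,A]$, containing $0$ and $A$, such that on each interval of $[0,A]\setminus E$, each $h^0_{l,k}$ either vanishes or is at least $c\operatorname{dist}(\cdot,E)$.
\end{assumption}

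Missing edges, delays and short ranges are all permitted. Define
\[
B(\psi)=\frac1{\sqrt A}\int_\Z\frac{\psi^\perp}{\sqrt D},\qquad
\tau_T=a\sqrt{2J\log(1/a)}\quad(a<1).
\]

\begin{theorem}\label{th:small}
Assume (H), (P) and (M), and let $\psi$ be admissible. The following limits hold in $\P_0$-probability.
\begin{enumerate}
\item[(i)] If $a\sqrt{J\log J}\to\tau\in[0,\infty)$, then
\[
d_{BL}\Big(\mathcal L\big(\sqrt T(\Psi(f)-\widehat\Psi^o_T)\,\big|\,N\big),\ \mathcal N\big(\tau B(\psi),V^o\big)\Big)\to0 .
\]
\item[(ii)] If $a\to0$ and $a\sqrt{J\log J}\to\infty$, then for every $\epsilon>0$,
\[
\Pi\Big(\big|\tau_T^{-1}\sqrt T(\Psi(f)-\Psi(f^0))-B(\psi)\big|>\epsilon\,\Big|\,N\Big)\to0 .
\]
\item[(iii)] If $\liminf a>0$ and $I\subset\Z$ is an interval of positive length, then $\Pi\big(\int_If\ge c\sqrt{J/T}\,|\,N\big)\to1$ for some $c>0$.
\end{enumerate}
\end{theorem}

A Gaussian law of variance zero is read as a point mass. In case (i) with $V^o>0$, the coverage of the equal-tailed credible interval of level $1-\alpha$ therefore tends to
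\[
\P\big(|G+\tau B(\psi)/\sqrt{V^o}|\le q_{1-\alpha/2}\big),
\]
where $q_{1-\alpha/2}$ is the normal quantile. We say that the \emph{oracle BvM property} holds if the conclusion of (i) holds with $\tau=0$ for every admissible $\psi$.

\begin{corollary}\label{cor:iff}
Assume (H), (P), (M) and $|\Z|>0$. The oracle BvM property holds if and only if $a\sqrt{J\log J}\to0$. The posterior of $\Psi(f)$ contracts to $\Psi(f^0)$ at rate $T^{-1/2}$ for every admissible $\psi$ if and only if $a\sqrt{J\log J}=O(1)$.
\end{corollary}

\begin{remark}
No prior on nonnegative functions can satisfy the BvM theorem with variance $V$ for all admissible $\psi$ when $\Z$ contains an interval. Indeed, if $\psi\ge0$ is supported in $\Z$, then $\Psi(f)\ge\Psi(f^0)$ almost surely. A Gaussian limit whose centre is within $O_{\P_0}(T^{-1/2})$ of the truth must then be degenerate, as it is in the oracle property.
\end{remark}

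\subsection{Application on specific prior models}\label{sec:ex}

Give the rates $\nu_k$ independent priors with positive $C^1$ densities on $(0,\infty)$. Each of the following choices then satisfies (P), for $J$ in the stated range. This remains true after conditioning on the spectral radius of $\rho$ being less than one.

\emph{Independent heights.} Heights with a fixed density, positive and $C^1$ on $[0,\infty)$, have $a=1$. This includes the nonnegative histogram priors of \cite{DR} with their deterministic choice of $J$. Theorem \ref{th:fixed} applies.

\emph{Dirichlet weights.} Let each $\rho_{l,k}$ have a positive $C^1$ density, and share it among the bins by independent Dirichlet$(a,\dots,a)$ weights, with $a$ fixed. The density of the heights contains the factor $\rho_{l,k}^{1-Ja}$, whose logarithm has bounded partial derivatives near $\theta^*$ if $\rho^0_{l,k}>0$. So (P) holds provided that no edge is entirely missing.

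\emph{The binned gamma process.} Let the masses $\Delta\theta_j$ be independent with law Gamma$(\alpha_0\Delta,1)$, where $\alpha_0>0$ is fixed. Then $a=\alpha_0A/J$, and the oracle BvM property holds at every $f^0$ satisfying (H) and (M). In particular $\sqrt T\rho_{l,k}\to0$ under the posterior for each missing edge.

The constants are explicit when $K=1$ and $h^0=0$. Writing $\nu=\nu^0$, we have
\[
\ip g{\Gamma g}=\frac1\nu\Big(g(o_1)+\nu\int_0^Ag\Big)^2+\int_0^Ag^2 .
\]
The solution of \eqref{MF} equals $\bar m_a(0)$ on the segment and $-\nu A\bar m_a(0)$ on the atom. Numerically, $\bar m_1(0)\approx0.90$ and $\bar m_1'(0)\approx0.40$. With exponential heights, the posterior of the background rate is thus displaced by about $-0.90\,\nu\sqrt{AJ/T}$, and
\[
V^o=\nu,\qquad V_1=\nu+\bar m_1'(0)A\nu^2,\qquad V=\nu+A\nu^2 .
\]

\section{The score and the information at the projected parameter}\label{sec:score}

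Write $\lambda^{k*}_t=\lambda^k_t(f^*)\ge\nu^0_k$ and $r=f^0-f^*$. For step functions $g,g'$,
\begin{align}
\ip Yg&=W^*_T(g)+\frac1{\sqrt T}\sum_k\int_0^T\frac{\lambda^k_t(g)\lambda^k_t(r)}{\lambda^{k*}_t}dt,
&W^*_T(g)&=\frac1{\sqrt T}\sum_k\int_0^T\frac{\lambda^k_t(g)}{\lambda^{k*}_t}dM^k_t,\label{Y}\\
\ip g{Hg'}&=\frac1T\sum_k\int_0^T\frac{\lambda^k_t(g)\lambda^k_t(g')}{(\lambda^{k*}_t)^2}dN^k_t .\notag
\end{align}
Let $\Gamma_T=\E_0H$, $d_j=(\Gamma_T)_{jj}$ and $G_j=Y_j/\sqrt{d_j}$. Matrices act on $L_2$ after composition with $P_T$.

\begin{lemma}\label{lem:det}
Assume (H) and $J\to\infty$. Then $\|r\|_1\le CJ^{-\beta}$, and the following hold.
\begin{enumerate}
\item[(a)] On step functions, $cI\le\Gamma_T\le CI$. For $i\ne j$, $0\le(\Gamma_T)_{ij}\le C\varpi_i\varpi_j$.
\item[(b)] The step function with heights $d_j$ tends to $D$ in $L_2$, and the off-diagonal part of $\Gamma_T$ tends to $Q$ in Hilbert--Schmidt norm. In particular $\Gamma_T\to\Gamma$ strongly.
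\item[(c)] For every step function $g$,
\[
\Big|\E_0\frac{\lambda^k_0(g)\lambda^k_0(r)}{\lambda^{k*}_0}\Big|\le C\min\big(J^{-2\beta}\|g\|_\infty,\ J^{-\beta}\|g\|_1\big).
\]
\end{enumerate}
\end{lemma}

Part (c) gives a second-order bias for every bounded step function, however irregular. Under (P),
\begin{equation}\label{rates}
\sqrt TJ^{-2\beta}\to0,\qquad \sqrt{T/J}\,J^{-\beta}=o(1/\ell),\qquad \tO(J/\sqrt T)=O(T^{-c}).
\end{equation}

\begin{lemma}\label{lem:sto}
Assume (H), with $J$ as in (P). Let $\mathcal W_T$ be a deterministic family of at most $T$ uniformly bounded step functions, containing the indicators of the atoms. There are overwhelming events $\Omega_T$ with the following properties, uniformly in all indices.
\begin{enumerate}
\item[(a)] On $\Omega_T$, $\sup_{0\le t\le T}n_t\le\ell^2$, $H_{jj}-d_j=\tO(\sqrt{J/T})$, and $(H-\Gamma_T)_{ij}=\tO(T^{-1/2})$ for $i\ne j$.
\item[(b)] On $\Omega_T$, $\max_{j\in\B}|G_j|\le\ell$ and, for $w\in\mathcal W_T$,
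\[
\ip Yw=W_T^*(w)+o(1)=\tO(1),\qquad \|(H-\Gamma_T)w\|=\tO(\sqrt{J/T}).
\]
\item[(c)] For distinct $i,j\in\B$ and all real $s,t$,
\[
\E_0\big[e^{sG_i+tG_j}\,\big|\,\Omega_T\big]\le(1+o(1))\,e^{(s^2+t^2)/2}.
\]
For each fixed $C$, the ratio of the left side to $e^{(s^2+t^2)/2}$ tends to one uniformly over $|s|,|t|\le C\sqrt\ell$.
\end{enumerate}
\end{lemma}

Let $\widehat D$ be the step function with heights $H_{jj}$, and let $\widehat Q$ be the off-diagonal part of $H$. By (a), $H-\Gamma_T$ has Hilbert--Schmidt norm $\tO(J/\sqrt T)$. Hence, uniformly on $\Omega_T$,
\begin{equation}\label{Hprop}
cI\le H\le CI,\qquad 0\le H_{ij}\le C\varpi_i\varpi_j\ \ (i\ne j),\qquad
\|\widehat D-D\|+\|\widehat Q-Q\|_{HS}\to0 .
\end{equation}
In particular, the row of $\widehat Q$ indexed by a bin has norm $O(J^{-1/2})$.

\section{Discussion}\label{sec:disc}

Under (P), the shape of the prior density near zero decides whether credible intervals are valid. In the interior it has no first-order effect, and on a boundary of fixed dimension it changes only the shape of the limit. When $|\Z|>0$ it changes the rate.

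Our limits are pointwise in $f^0$. By the convolution theorem of \cite{DR}, an estimator with variance $V^o<V$ cannot be regular in the full model. One should therefore not expect the oracle intervals to keep their coverage under perturbations of size $T^{-1/2}$ on $\Z$.

Three questions remain open. For fixed $a\in(0,1)$ we prove the failure of $\sqrt T$-contraction but do not identify the limit; the posterior is then not log-concave, and our argument for uniqueness in \eqref{MF} does not apply. For small $a$ we do not treat functions that leave zero more slowly than (M) allows. Finally, we consider neither a prior on $J$ nor bases with overlapping supports.

\section{Proofs of Section \ref{sec:eff}}\label{sec:pf2}

\begin{lemma}\label{lem:res}
Let $D$ be a multiplication operator with $c\le D\le C$, and let $Q$ be self-adjoint with $\|Q\|\le C$ and $D+Q\ge cI$. There is $C'$, depending only on $c$ and $C$, such that $\|g\|\le C'\|g+\Theta Qg\|$ for every $g$ and every function $\Theta$ with $0\le\Theta\le1/D$.
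\end{lemma}

\begin{proof}
Since $Q\ge-(1-c/C)D$, we have $I+\Theta^{1/2}Q\Theta^{1/2}\ge(c/C)I$. Put $e=g+\Theta Qg$ and $p=-\Theta^{1/2}Qg$. Then $g=e+\Theta^{1/2}p$ and $(I+\Theta^{1/2}Q\Theta^{1/2})p=-\Theta^{1/2}Qe$. This bounds $\|p\|$, and then $\|g\|$, by a multiple of $\|e\|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:MF}]
By Lemma \ref{lem:ma}, $0<m_a'\le1$. As $m_a$ is positive on $\R$, its derivative is not identically one, so $0<\bar m_a'<1$. Define the pointwise map
\[
\Phi(\eta)=-\eta/D\ \text{ off }\Z,\qquad \Phi(\eta)=D^{-1/2}\bar m_a(-D^{-1/2}\eta)\ \text{ on }\Z .
\]
Equation \eqref{MF} reads $b=\Phi(Qb)$. For any $\eta,\eta'$ we can write $\Phi(\eta)-\Phi(\eta')=-\Theta(\eta-\eta')$ with $0\le\Theta\le1/D$, so Lemma \ref{lem:res} gives uniqueness. It also shows that all solutions of $b=t\Phi(Qb)$, $0\le t\le1$, satisfy $\|b\|\le C'\|\Phi(0)\|$. The map $b\mapsto\Phi(Qb)$ is continuous and compact on $L_2$, and Schaefer's theorem \cite[Theorem 11.3]{GT} provides a fixed point.

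The function $Qb$ is bounded by \eqref{DQ}, which gives the bounds and signs of $b$ and $\Lambda_a$. Moreover $\ip{\Gamma g^o}b=\ip{g^o}{\Gamma b}=0$, so $\ip\psi b=\ip{\psi^\perp}b$.

Finally, $V$ is the maximum of $2\ip\psi g-\ip g{\Gamma g}$. Subtracting $\ip g{\Lambda_ag}$ gives the maximum $V_a$, and imposing $g=0$ on $\Z$ gives $V^o$. This proves the inequalities. Equality in either of them forces $g^o$ to be the maximiser for $V_a$, and then $\psi=(\Gamma+\Lambda_a)g^o=\Gamma g^o$.
\end{proof}

\section{Proofs of Section \ref{sec:main}}\label{sec:pf3}

In this section the data are drawn from $\P_0(\cdot\,|\,\Omega_T)$, and $\E$ is the corresponding expectation. Since $r$ has integral zero on every cell, $\sqrt T|\ip\psi r|\le C\sqrt TJ^{-2\beta}\to0$. Therefore
\begin{equation}\label{lin}
\sqrt T\big(\Psi(f)-\Psi(f^0)\big)=\ip\psi v+o(1).
\end{equation}

\subsection{Posterior contraction and proof of Theorem \ref{th:joint}}

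For $s>0$, let $\K_s=\{v:f\ge0,\ \|v\|_\infty\le s\ell^3/\sqrt\Delta\}$. This set is a product of intervals, and on it $|v_j|\le s\ell^3$ for $j\in\B$.

\begin{lemma}\label{lem:loc}
Under (H) and (P), $\Pi(\K_{1/2}|N)\to1$ uniformly on $\Omega_T$, and the same holds for $\widetilde\Pi$ when $a\ge1$. On $\K_2$ the posterior density of $v$ is proportional to
\begin{equation}\label{dens}
e^{q(v)+R(v)}\prod_{j\in\B}u_j^{a-1},\qquad\text{where}\quad
\partial_jR=\tO(\varpi_jJ/\sqrt T),\quad \|\nabla R\|=O(T^{-c}).
\end{equation}
\end{lemma}

\begin{proof}
The function $\bar L(v)=L_T(f)-L_T(f^*)$ is concave. Its gradient is $Y-H(v)v$, where $H(v)$ is defined as $H$ with $(\lambda^{k*}_t)^2$ replaced by $\lambda^{k*}_t\lambda^k_t(f)$. We have
\begin{equation}\label{ratio}
|\lambda^k_t(f)/\lambda^{k*}_t-1|\le C\ell^2\|v\|_\infty/\sqrt T .
\end{equation}
If $\|v\|\le2\sqrt J\ell^2$, the right side tends to zero. Then $H/2\le H(v)\le2H$, both entrywise and as quadratic forms.

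As $\|Y\|\le C\sqrt J\ell$, it follows that $\bar L(v)\le-cJ\ell^4$ when $\|v\|=\sqrt J\ell^2$. By concavity this also holds for larger $\|v\|$. On the other hand $\bar L\ge-1$ on the set $\{0\le\theta_j-\theta^*_j\le1/T\text{ for all }j\}$, whose prior mass is at least $e^{-CJ\ell}$. Hence $\Pi(\|v\|>\sqrt J\ell^2|N)\le e^{-cJ\ell^4}$.

Now fix $j\in\B$ and fix the other coordinates, with norm at most $\sqrt J\ell^2$. Let $F(v_j)$ be the value of $\bar L-\chi_T$ minus its value at $v_j=0$. For $|v_j|\le\sqrt J\ell^2$, \eqref{Hprop} gives $F'(v_j)=-H(v)_{jj}v_j+O(\ell^2)$. Thus $F(v_j)\le C\ell^2|v_j|-cv_j^2$ in this range, and $F\ge-C\ell^2$ on $[0,1]$. The measure $u_j^{a-1}dv_j$ gives mass at most $T^C$ to the whole range and at least $T^{-C}$ to $[0,1]$. The conditional probability of $\ell^3/2<|v_j|\le\sqrt J\ell^2$ is therefore at most $e^{-c\ell^6}$. A union bound over the bins proves the first claim, the atoms being controlled by $\|v\|$.

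The same proof applies to $\widetilde\Pi$, with $q$ in place of $\bar L-\chi_T$. The only change is that the unnormalised mass outside the ball is bounded by $e^{CJ\ell-cJ\ell^4}$ directly, using $q(v)\le-c\|v\|^2$ there.

Finally, put $R=\bar L-\chi_T-q$. On $\K_2$, by \eqref{ratio} and \eqref{Hprop},
\[
|\partial_jR|\le\frac{C\ell^2\|v\|_\infty}{\sqrt T}\sum_iH_{ji}|v_i|+\frac C{\varpi_j\sqrt T}
\le\frac{C\ell^2\varpi_j\|v\|_\infty^2}{\sqrt T}+\frac{C\varpi_jJ}{\sqrt T}.
\]
This proves \eqref{dens}, because $\sum_j\varpi_j^2=|\X|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:joint}]
It suffices to compare the two laws conditioned on the convex set $\K_1$. Let $\widetilde E$ be the expectation under $\widetilde\Pi(\cdot\,|\K_1)$. This law is strongly log-concave, since $a\ge1$ and $H\ge cI$. The conditioned posterior has a density proportional to $e^{R-\widetilde ER}$ with respect to it. The function $R$ is $O(T^{-c})$-Lipschitz, so \eqref{conc} and Jensen's inequality give $\widetilde E(e^{R-\widetilde ER}-1)^2\to0$.
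\end{proof}

\subsection{Proof of Theorem \ref{th:fixed}}

Let $S=\ip\psi v=\sum_j\psi_jv_j$, where $\psi_j=\ip\psi{e_j}=O(\varpi_j)$. Fix $t\in\R$, and let $E_t$, $\Var_t$ and $\Cov_t$ refer to the law proportional to $e^{tS}\widetilde\Pi$. We shall find the limits of $\sqrt\Delta E_tS$ and $\Var_tS$.

\emph{Step 1: two approximate equations.} Put $\eta_j=(\widehat Qv)_j$. By \eqref{conc} and \eqref{Hprop},
\begin{equation}\label{field}
\Var_tS\le C,\qquad E_t|\eta_j-E_t\eta_j|^4\le CJ^{-2}\quad(j\in\B).
\end{equation}
Given the other coordinates, $v_j$ has mean $\phi_j(\eta_j)$ and variance $-\phi_j'(\eta_j)$. Here, with $\sigma_j=H_{jj}^{1/2}$,
\[
\phi_j(\eta)=\frac1{\sigma_j}m_a\Big(\sigma_ju^*_j+\frac{Y_j+t\psi_j-\eta}{\sigma_j}\Big)-u^*_j\quad(j\in\B),
\]
and $\phi_j(\eta)=(Y_j+t\psi_j-\eta)/H_{jj}$ for an atom. By Lemma \ref{lem:ma}, $0\le-\phi_j'\le1/H_{jj}$ and $|\phi_j''|\le C$.

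Define a pointwise map by $\Phi_T(\eta)=\phi_j(\eta)$ on a bin $I_j$, and $\Phi_T(\eta)=\sqrt\Delta\,\phi_j(\eta/\sqrt\Delta)$ on an atom $I_j$. Consider the step functions
\[
b_T=\sqrt\Delta\,E_tv,\qquad \xi_T=\Cov_t(v,S),\qquad \Sigma_T=-\Phi_T'(\widehat Qb_T).
\]
On a bin $I_j$, the heights of $b_T$ and $\widehat Qb_T$ are $E_tv_j$ and $E_t\eta_j$. Conditioning gives
\[
E_tv_j=E_t\phi_j(\eta_j),\qquad
\Cov_t(v_j,S)=-\psi_jE_t\phi_j'(\eta_j)+\Cov_t(\phi_j(\eta_j),S).
\]
Expand $\phi_j$ around $E_t\eta_j$. For a bin, \eqref{field} yields
\[
E_tv_j=\phi_j(E_t\eta_j)+O(J^{-1}),\qquad
\Cov_t(v_j,S)=-\phi_j'(E_t\eta_j)\big(\psi_j-(\widehat Q\xi_T)_j\big)+O(J^{-1}).
\]
For an atom these identities are exact. Consequently, with errors measured in $L_2$,
\begin{equation}\label{approx}
b_T=\Phi_T(\widehat Qb_T)+o(1),\qquad \xi_T=\Sigma_T(P_T\psi-\widehat Q\xi_T)+o(1).
\end{equation}

\emph{Step 2: averaging over the bins.} Write $g_T\rightharpoonup g$ if $\|g_T\|$ is bounded in probability and $\ip{g_T-g}\varphi\to0$ in probability for every $\varphi\in L_2$. Since $Q$ is compact, this implies $\|\widehat Q(g_T-g)\|\to0$ in probability. Let $b=b_a$ and $\Sigma=-\Phi'(Qb)=1/(D+\Lambda_a)$. We claim that
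\begin{equation}\label{LLN}
\Phi_T(\widehat Qb)\rightharpoonup b,\qquad -\Phi_T'(\widehat Qb)\rightharpoonup\Sigma .
\end{equation}
On the atoms this follows from \eqref{Hprop} and $Y_j=\tO(1)$. For $x$ on a segment, let $j(x)$ be its bin. The function $x\mapsto u^*_{j(x)}=\sqrt{T\Delta}f^*(x)$ tends to infinity in measure off $\Z$. Its integral over $\Z$ is at most $\sqrt{T\Delta}\|r\|_1$, which tends to zero by \eqref{rates}. Put $s=-D^{-1/2}Qb$ and
\[
\Xi_T(x)=D(x)^{-1/2}\times\begin{cases}m_a(s(x)+G_{j(x)}),&x\in\Z,\\ s(x)+G_{j(x)},&x\notin\Z.\end{cases}
\]
By \eqref{Hprop} and Lemma \ref{lem:ma}, $\Phi_T(\widehat Qb)-\Xi_T$ tends to zero in measure, jointly in $x$ and the data. Both functions are bounded by $C(1+|G_{j(x)}|)$, whose moments are bounded by Lemma \ref{lem:sto}(c). The difference therefore tends to zero in mean square.

For $x\ne x'$, the same lemma shows that $(G_{j(x)},G_{j(x')})$ converges, with all moments, to a pair of independent standard normal variables. Hence $\E\,\Xi_T(x)\to b(x)$ and $\E\,\Xi_T(x)\Xi_T(x')\to b(x)b(x')$. By dominated convergence, $\int\varphi\,\Xi_T\to\int\varphi b$ in mean square, the integrals being over the segments. This is the first part of \eqref{LLN}. The second is obtained in the same way, with $\Xi_T$ replaced by $m_a'(s+G_{j(x)})/D$ on $\Z$ and by $1/D$ off $\Z$.

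\emph{Step 3: solving the equations.} Let $\tilde b_T=\Phi_T(\widehat Qb)$. By \eqref{approx} and \eqref{LLN}, there is a step function $0\le\Theta\le1/\widehat D$ such that
\[
b_T-\tilde b_T=-\Theta\widehat Q(b_T-b)+o(1)=-\Theta\widehat Q(b_T-\tilde b_T)+o_\P(1).
\]
Lemma \ref{lem:res}, applied to $\widehat D$ and $\widehat Q$ on the space of step functions, gives $\|b_T-\tilde b_T\|\to0$ in probability. Thus $b_T\rightharpoonup b$. Since $\Phi_T''$ is bounded, it follows that $\Sigma_T\rightharpoonup\Sigma$.

Next let $\xi=(\Gamma+\Lambda_a)^{-1}\psi$, so that $\xi=\Sigma(\psi-Q\xi)$. As $\Sigma_T$ is uniformly bounded, $\tilde\xi_T=\Sigma_T(P_T\psi-\widehat Q\xi)\rightharpoonup\xi$. By \eqref{approx},
\[
\xi_T-\tilde\xi_T=-\Sigma_T\widehat Q(\xi_T-\tilde\xi_T)+o_\P(1),
\]
and Lemma \ref{lem:res} gives $\xi_T\rightharpoonup\xi$. We have shown that, for each $t$,
\[
\sqrt\Delta\,E_tS=\ip\psi{b_T}\to\ip\psi b,\qquad \Var_tS=\ip\psi{\xi_T}\to V_a\qquad\text{in probability.}
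\]

\emph{Step 4: conclusion.} By \eqref{field} and bounded convergence,
\[
\log\int e^{t(S-\int S\,d\widetilde\Pi)}\,d\widetilde\Pi=\int_0^t(t-t')\Var_{t'}S\,dt'\to\frac{t^2V_a}2
\]
in probability. Along subsequences the convergence holds almost surely for all rational $t$. The centred law of $S$ under $\widetilde\Pi$ therefore tends to $\mathcal N(0,V_a)$ in probability. Theorem \ref{th:joint} transfers this to the posterior. Since $V_a>0$, the posterior median of $S$ is $\int S\,d\widetilde\Pi+o_\P(1)$, and \eqref{lin} gives both limits. The endpoints of the credible interval are within $O_\P(T^{-1/2})$ of the median, which proves the statement on coverage.\qed

\subsection{Proof of Theorem \ref{th:small}}

We now draw $v$ from the posterior conditioned on $\K_1$, as Lemma \ref{lem:loc} permits. Probabilities and expectations refer to the joint law of $(N,v)$. Split the cells into
\[
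\B_0=\{j\in\B:u^*_j=0\},\qquad \B_1=\{j\in\B:0<u^*_j<\ell^4\},
\]
and the set $\F$ of all remaining cells, which contains the atoms. By (M), a bin outside $\B_0$ at distance at least $n\Delta$ from $E$ has $u^*_j\ge cn\sqrt{T/J^3}$. Hence
\begin{equation}\label{margin}
|\B_1|+\sum_{j\in\F\cap\B}\frac1{u_j^*}=\tO\big(1+\sqrt{J^3/T}\big)=O(T^{-c}\sqrt J).
\end{equation}
Also by (M), the unions of the cells in $\B_0$ and in $\F$ converge in measure to $\Z$ and to its complement.

For a step function $\varphi$, let $w=w(\varphi)$ be the step function supported on $\F$ such that $\Gamma_Tw=\varphi$ on $\F$. Lemma \ref{lem:det}(a) gives $\|w\|\le C\|\varphi\|$, and then $d_j|w_j|\le|\varphi_j|+C\varpi_j\|w\|$. Therefore $\|w\|_\infty+\|\Gamma_Tw\|_\infty\le C\|\varphi\|_\infty$. We apply this to the uniformly bounded functions
\begin{equation}\label{family}
P_T\psi\qquad\text{and}\qquad \varphi^j=\sqrt J\sum_{i\notin\B_0}(\Gamma_T)_{ji}e_i,\quad j\in\B_0,
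\end{equation}
and include the resulting functions $w$ in the family $\mathcal W_T$ of Lemma \ref{lem:sto}.

\begin{lemma}\label{lem:shift}
Let $\varphi$ be one of the functions \eqref{family}, $w=w(\varphi)$ and $X_w=\ip w{Hv-Y}$. Uniformly in $\varphi$, on $\Omega_T$ and on $\K_1$,
\begin{equation}\label{decomp}
\ip\varphi v=X_w+\ip wY+\sum_{j\in\B_0}(\varphi-\Gamma_Tw)_j\,u_j+o(1).
\end{equation}
For fixed $t$, with the same uniformity, $\E[e^{tX_w}|N]=(1+o(1))\exp(t^2\ip w{\Gamma_Tw}/2)$.
\end{lemma}

\begin{proof}
The error in \eqref{decomp} equals
\[
\ip{(\Gamma_T-H)w}v+\sum_{j\in\B_1}(\varphi-\Gamma_Tw)_jv_j=\tO(J/\sqrt T)+\tO(|\B_1|/\sqrt J),
\]
which tends to zero. For the Laplace transform, use
\[
q(v)+tX_w=q(v-tw)+t^2\ip w{Hw}/2 .
\]
Since $w$ is bounded and supported on $\F$, we have $\K_{1/2}\subset\K_1-tw\subset\K_2$. Replacing $v$ by $v-tw$ changes $R$ by $o(1)$. It changes the logarithm of $\prod u_j^{a-1}$ by at most $CJ^{-1/2}\sum_{\F\cap\B}1/u^*_j$, which is $o(1)$ by \eqref{margin}. Changing variables in \eqref{dens} gives
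\[
\E[e^{tX_w}|N]=e^{t^2\ip w{Hw}/2+o(1)}\,\frac{\Pi(\K_1-tw|N)}{\Pi(\K_1|N)},
\]
and Lemmas \ref{lem:loc} and \ref{lem:sto}(b) conclude the proof.
\end{proof}

\begin{lemma}\label{lem:dil}
There is a constant $C_0$ such that $\|v\|^2\le C_0J$ with probability tending to one.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sto}(c) and Chebyshev's inequality, $\|Y\|^2\le CJ$ with probability tending to one. Suppose this holds. Write $v=v'+v''$, where $v''$ is the part of $v$ on $\B_1$, so that $\|v''\|^2=o(J)$. The map $v\mapsto v'/2+v''$ sends $\K_1$ into itself, and
\[
q(v)-q(v'/2+v'')=\tfrac12\ip{Y-Hv''}{v'}-\tfrac38\ip{v'}{Hv'}\le CJ-c\|v\|^2 .
\]
This map changes $R$ by at most $\|v\|$, multiplies each $u_j$ by a factor in $[1/2,2]$, and has Jacobian at least $e^{-CJ}$. By \eqref{dens}, the conditional probability of $\|v\|^2>C_0J$ given $N$ is at most $e^{(C-cC_0)J}$.
\end{proof}

The main step is to evaluate the sum over $\B_0$ in \eqref{decomp}.

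\begin{proposition}\label{prop:null}
Suppose $a\to0$. Let $\gamma_T$ be deterministic, uniformly bounded step functions converging in $L_2$ to $\gamma$. Then
\[
\sum_{j\in\B_0}(\gamma_T)_j\,u_j=\frac{\tau_T}{\sqrt A}\int_\Z\frac\gamma{\sqrt D}+o_\P(1+\tau_T).
\]
\end{proposition}

\begin{proof}
Taking positive and negative parts, we may assume $\gamma_T\ge0$. Let $\mathcal G$ be generated by $N$ and by the coordinates outside $\B_0$. Put $y_a=\sqrt{2\log(1/a)}$, so that $\tau_T=\sqrt J\,ay_a$, and
\[
\bar u=\frac1J\sum_{j\in\B_0}u_j,\qquad
\eta^{\rm out}_j=\sum_{i\notin\B_0}H_{ji}v_i,\qquad
\bar\eta=\max_{j\in\B_0}|\eta^{\rm out}_j| .
\]
Note that $\bar\eta$ is $\mathcal G$-measurable. Given $N$ and all the other coordinates, $u_j$ ($j\in\B_0$) has a density on $[0,\ell^3]$ proportional to $u^{a-1}\exp(Y_ju-d_ju^2/2-U_j(u))$, where
\begin{equation}\label{U}
U_j'=\eta^{\rm out}_j+\sum_{i\in\B_0\setminus\{j\}}H_{ji}u_i+O(T^{-c}).
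\end{equation}
The error accounts for $\partial_jR$ and $(H_{jj}-d_j)u$. The sum in \eqref{U} lies between $0$ and $C\bar u$.

Suppose that $\bar\eta\le\zeta$, where $\zeta\ge T^{-c}$. Then $U_j'\ge-C\zeta$. The ratio of the conditional density of $\sqrt{d_j}u_j$ to that of $\mathsf P_{a,G_j+C\zeta}$ is thus nonincreasing, for $C$ large enough. Hence
\begin{equation}\label{dom}
\text{the conditional law of $\sqrt{d_j}\,u_j$ is stochastically smaller than $\mathsf P_{a,G_j+C\zeta}$.}
\end{equation}

\emph{Step 1: $\bar u$ is small.} By Lemma \ref{lem:dil} and \eqref{Hprop}, there is a constant $C_1$ such that $\bar\eta\le C_1$ with probability tending to one. By \eqref{dom} and Lemma \ref{lem:mom},
\[
\E[\bar u\,\one_{\bar\eta\le C_1}]\le Cay_ae^{Cy_a}=o(\sqrt a).
\]
So $\bar u\le\sqrt a$ with probability tending to one.

\emph{Step 2: $\bar\eta$ is small.} Lemma \ref{lem:sto}(a) gives $\eta^{\rm out}_j=J^{-1/2}\ip{\varphi^j}v+\tO(J/\sqrt T)$. Apply \eqref{decomp} to $\varphi^j$. The Laplace transforms at $t=\pm1$ and a union bound show that all the terms $X_w$ are at most $\ell^2$ in absolute value, with probability tending to one. The terms $\ip wY$ are $\tO(1)$, and the sums over $\B_0$ are $O(\sqrt J\bar u)$. Therefore, with probability tending to one,
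\[
\bar\eta\le\zeta:=C\sqrt a+T^{-c}.
\]
Since $a\ge T^{-C}$, we have $\zeta y_a\to0$.

\emph{Step 3: comparison with independent variables.} By Steps 1 and 2, there are $\epsilon_T\to0$ such that the $\mathcal G$-measurable event
\[
\mathcal A=\{\bar\eta\le\zeta\}\cap\{\P(\bar u>\sqrt a\,|\,\mathcal G)\le\epsilon_T\}
\]
has probability tending to one. Given $\mathcal G$, generate the coordinates in $\B_0$ one at a time by quantile transforms of independent uniform variables. Each successive conditional law is a mixture of the laws in \eqref{dom}. Using the same uniform variables, we obtain variables $u^+_j$, independent given $\mathcal G$, such that
\[
\sqrt{d_j}\,u^+_j\sim\mathsf P_{a,G_j+C\zeta},\qquad u_j\le u^+_j\ \text{ on }\mathcal A .
\]

For a bound in the other direction, work on $\mathcal A$ and consider the event $\sum_{i\in\B_0\setminus\{j\}}u_i\le J\sqrt a$. It does not involve $u_j$, and its probability given $\mathcal G$ is at least $1-\epsilon_T$. On it, \eqref{U} gives $U_j'\le C\zeta$. The conditional law of $\sqrt{d_j}u_j$ is then stochastically larger than $\mathsf P_{a,y}$ conditioned on $[0,\sqrt{d_j}\ell^3]$, where $y=G_j-C\zeta\le\ell$. The mean of the latter law is at least
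\[
m_a(y)\,\mathsf P_{a+1,y}\big([0,\sqrt{d_j}\ell^3]\big)=(1-o(1))\,m_a(y),
\]
by Markov's inequality and Lemma \ref{lem:ma}. Thus $\E[\sqrt{d_j}u_j|\mathcal G]\ge(1-o(1))m_a(G_j-C\zeta)$ on $\mathcal A$. By Lemma \ref{lem:mom}, uniformly in $j$,
\[
\E[\one_{\mathcal A}(u^+_j-u_j)]\le C\,\E\big[m_a(G_j+C\zeta)-(1-o(1))m_a(G_j-C\zeta)\big]=o(ay_a).
\]
Since $(\gamma_T)_j=O(J^{-1/2})$, replacing $u_j$ by $u_j^+$ changes the sum in the statement by $o_\P(\tau_T)$.

\emph{Step 4: the independent sum.} Let $S^+=\sum_{j\in\B_0}(\gamma_T)_ju^+_j$. Lemmas \ref{lem:mom} and \ref{lem:det}(b) give
\[
\E S^+=(1+o(1))\frac{ay_a}{\sqrt\Delta}\sum_{j\in\B_0}d_j^{-1/2}\int_{I_j}\gamma_T
=\frac{\tau_T}{\sqrt A}\Big(\int_\Z\frac\gamma{\sqrt D}+o(1)\Big).
\]
By the bound on products in Lemma \ref{lem:mom}, the off-diagonal terms of $\E(S^+)^2$ add up to at most $(1+o(1))(\E S^+)^2$. The second moment of $\mathsf P_{a,y}$ is $m_a(y)m_{a+1}(y)$, and $m_a\le m_{a+1}$. The diagonal terms therefore add up to at most
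\[
C\max_j\big(\E\,m_a(G_j+1)\big)^{1/2}\big(\E\,m_{a+1}(G_j+1)^3\big)^{1/2}=o(1).
\]
Hence $\Var S^+=o(1+\tau_T^2)$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:small}(i) and (ii)]
In both cases $a\to0$. Let $w=w(P_T\psi)$, and let $P_\F$ be the projection on step functions supported on $\F$. It converges strongly to multiplication by $\one_{\Z^c}$. By Lemma \ref{lem:det},
\[
c\|w-P_\F g^o\|\le\|P_\F(\psi-\Gamma_TP_\F g^o)\|\to\|\one_{\Z^c}(\psi-\Gamma g^o)\|=0 .
\]
So $w\to g^o$ and $P_T\psi-\Gamma_Tw\to\psi^\perp$ in $L_2$, and $\ip w{\Gamma_Tw}\to V^o$. The martingale isometry and Lemma \ref{lem:palm}(a) give
\[
\E_0\big(W^*_T(w)-W_T(g^o)\big)^2\le C\|w-g^o\|^2+C\sum_k\E_0\big[n_0^3\lambda^k_0(|r|)\big]\to0 .
\]
Combining \eqref{lin}, \eqref{decomp}, Lemma \ref{lem:sto}(b) and Proposition \ref{prop:null}, we find
\[
\sqrt T\big(\Psi(f)-\widehat\Psi^o_T\big)=X_w+\tau_TB(\psi)+o_\P(1+\tau_T).
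\]
By Lemma \ref{lem:shift}, the law of $X_w$ given $N$ tends to $\mathcal N(0,V^o)$.

If $a\sqrt{J\log J}\to\tau\in(0,\infty)$, then $2\log(1/a)\sim\log J$, and so $\tau_T\to\tau$. As $a\sqrt{\log(1/a)}$ is increasing near zero, this extends to $\tau=0$ and $\tau=\infty$. Both statements follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:small}(iii)]
Let $\B'$ be the set of bins contained in $I$ for which $|G_j|\le1$. By Lemma \ref{lem:sto}(c) and Chebyshev's inequality, $|\B'|\ge cJ$ with probability tending to one. For $\mathcal S\subset\B'$ and $\epsilon\in(0,1)$, consider the event that $\|v\|^2\le C_0J$ and $u_j\le\epsilon$ for all $j\in\mathcal S$. Multiplying the coordinates in $\mathcal S$ by $1/\epsilon$ maps this event into $\K_1$. Along the segment from a point to its image, $\|v\|^2\le CJ$, so $|\partial_j(q+R)|\le C$ for $j\in\mathcal S$, with $C$ independent of $\epsilon$. By \eqref{dens}, the event has probability at most $(e^C\epsilon^a)^{|\mathcal S|}$ given $N$.

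Choose $\epsilon$ so that $e^C\epsilon^a\le1/16$ for large $T$, and sum over the sets with $|\mathcal S|\ge|\B'|/2$. Together with Lemma \ref{lem:dil}, this shows that at least half of the bins in $\B'$ have $u_j>\epsilon$, with probability tending to one. Then $\int_If\ge\sqrt{\Delta/T}\sum_{j\in\B'}u_j\ge c\sqrt{J/T}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Theorem \ref{th:small} applies along any sequence of values of $T$, so part (i) gives sufficiency in both statements. For necessity, (M) provides an interval in $\Z$. Take a nonzero Lipschitz function $\psi\ge0$ supported in it. Then $g^o=0$, $V^o=0$ and $B(\psi)>0$. Along a sequence on which $a\sqrt{J\log J}$ has a positive finite limit, part (i) contradicts the oracle property. If the limit is infinite, pass to a subsequence on which $a\to0$ or $\liminf a>0$. By (ii) or (iii), $\sqrt T(\Psi(f)-\Psi(f^0))$ then tends to infinity under the posterior.
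\end{proof}

\section{Proofs of Section \ref{sec:score}}\label{sec:pf4}

We use the cluster representation and the Palm measures $\Pa_x$ described in the Appendix.

\begin{proof}[Proof of Lemma \ref{lem:det}]
The function $r$ is bounded and vanishes on the atoms. By (H),
\[
\|r\|_1\le\sum_{l,k}\frac1\Delta\int_{-\Delta}^\Delta\int|h^0_{l,k}(y+t)-h^0_{l,k}(y)|\,dy\,dt\le CJ^{-\beta}.
\]
Let $\Gamma^*=D^*+Q^*$ be defined as $\Gamma=D+Q$, with the weight $1/\lambda^k_0(f^0)$ replaced by $\lambda^k_0(f^0)/(\lambda^{k*}_0)^2$. Then $\Gamma_T=P_T\Gamma^*P_T$. Both weights are at most $Cn_0$, so Lemma \ref{lem:palm}(a) bounds $D$, $Q$, $D^*$ and $Q^*$ uniformly. Both weights are at least $c$ on $\{n_0\le2\}$. Restricting to this event and using Lemma \ref{lem:palm}(b), we get $D^*\ge c$ and
\[
\ip g{\Gamma^*g}\ge c\sum_k\Big(g(o_k)^2+\sum_l\int_0^A\big(g(o_k)+g(l,k,y)\big)^2dy\Big)\ge c\|g\|^2 .
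\]
The same bounds hold for $D$ and $\Gamma$. This proves (a) and \eqref{DQ}.

The two weights differ by at most $C\lambda^k_0(|r|)$. Hence
\[
\|D^*-D\|_1+\|Q^*-Q\|_{L_1(\X^2)}\le C\sum_k\E_0[n_0^2\lambda^k_0(|r|)]\le C\|r\|_1\to0 .
\]
By boundedness, the convergence also holds in $L_2$. Averaging over cells preserves these limits. The contribution of $Q^*$ to $d_j$ is $O(1/J)$ for a bin and zero for an atom, and (b) follows.

For (c), the expectation equals
\[
\int r(x)\int\frac{g(x)+\omega(g)}{f^*(x)+\omega(f^*)}\,\Pa_x(d\omega)\,dx ,
\]
where $x$ runs over the segments $(l,k)$, $1\le l\le K$. Within a bin, $g(x)$ and $f^*(x)$ are constant, so the inner integral depends on $x$ only through $\Pa_x$. By Lemma \ref{lem:palm}(c), its oscillation over the bin is at most $CJ^{-\beta}\|g\|_\infty$. Since $r$ has integral zero on each bin, we get the bound $CJ^{-\beta}\|g\|_\infty\|r\|_1$.

For the other bound, treat the two terms of the numerator separately. The term with $g(x)$ oscillates by at most $CJ^{-\beta}|g(x)|$ over a bin, and contributes at most $CJ^{-\beta}\|r\|_\infty\|g\|_1$. The term with $\omega(g)$ contributes at most $C\|g\|_1\|r\|_1$, by Lemma \ref{lem:palm}(a).
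\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sto}]
The variable $n_0$ has an exponential moment, so $\{\sup_tn_t\le\ell^2\}$ is overwhelming. All the estimates below hold with overwhelming probability, uniformly in the functions involved, and we use only polynomially many of them.

\emph{Time integrals.} If $|F(\omega)|\le C\omega(\X)^m\,\omega(|g|)$ for a fixed $m$, we claim that
\begin{equation}\label{hoeff}
\frac1T\int_0^TF(\omega^k_t)\,dt-\E_0F(\omega^k_0)=\tO\big(\|g\|_1/\sqrt T\big).
\end{equation}
We use blocking, as in \cite{RBR}. Cut $[0,T]$ into blocks of equal length between $2A\ell^2$ and $4A\ell^2$. By Fubini's theorem, the integral over a block is at most $C\ell^2\|g\|_1(1+n)^{m+1}$ in absolute value, where $n$ is the number of points in the block extended by $A$ to the left. Delete all clusters with more than $\ell^2$ points, and then replace a block integral by zero if $n>\ell^5$. With overwhelming probability this changes none of the integrals. By the Cauchy--Schwarz inequality, it changes their means by $O(T^{-2}\|g\|_1)$. A remaining cluster has length at most $A\ell^2$, so the modified integrals over blocks of the same parity are independent. They are $\tO(\|g\|_1)$, and Hoeffding's inequality proves \eqref{hoeff}.

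\emph{The Hessian.} Let $\bar H$ be defined as $H$, with $dN^k_t$ replaced by $\lambda^k_t(f^0)dt$. For nonnegative step functions $g,g'$, \eqref{hoeff} gives
\begin{equation}\label{barH}
\ip g{(\bar H-\Gamma_T)g'}=\tO\big(\|g\|_1\|g'\|_\infty/\sqrt T\big).
\end{equation}
Put $\kappa=\|g\|_\infty\|g'\|_\infty$. On $\{\sup_tn_t\le\ell^2\}$, the martingale integral $\ip g{(H-\bar H)g'}$ has integrand $\tO(\kappa/T)$ and predictable variation $\tO(\kappa/T)\ip g{\bar Hg'}$. By \eqref{barH} and Lemma \ref{lem:det}(a), the quantity $\kappa\ip g{\bar Hg'}$ is
\begin{itemize}
\item $O(J)$ when $g=g'=e_j$;
\item $O(1)$ when $g=e_i$ and $g'=e_j$ for distinct bins;
\item $O(1)$ when $g=e_j$ and $g'$ is the positive or negative part of some $w\in\mathcal W_T$.
\end{itemize}
In all three cases $\kappa\le CJ$. By \eqref{bern} and \eqref{barH}, $\ip g{(H-\Gamma_T)g'}$ is $\tO(\sqrt{J/T})$ in the first case and $\tO(T^{-1/2})$ in the other two. This proves (a) and the last bound in (b).

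\emph{The score.} By \eqref{hoeff} and Lemma \ref{lem:det}(c), the $dt$ term in \eqref{Y} is $O(\sqrt TJ^{-2\beta})+\tO(\|r\|_1)$ for $g=w\in\mathcal W_T$. For $g=e_j$ with $j\in\B$, it is $O(\sqrt{T/J}J^{-\beta})+\tO(J^{-1/2})$. By \eqref{rates},
\begin{equation}\label{drift}
\ip Yw=W^*_T(w)+o(1),\qquad Y_j=W^*_T(e_j)+o(1/\ell)\quad(j\in\B).
\end{equation}
Moreover $W^*_T(w)=\tO(1)$ by \eqref{bern}. Let $\Omega_T'$ be the event on which all the estimates so far hold.

\emph{Laplace transforms.} The predictable covariation matrix of the martingales $W^*_T(e_j)$ is $\bar H$. Fix distinct bins $i,j$ and $|s|,|t|\le2\ell$. Let $F^k$ be the integrands of
\[
s\,W^*_T(e_i)/\sqrt{d_i}+t\,W^*_T(e_j)/\sqrt{d_j},
\]
set to zero whenever the window count exceeds $\ell^2$, and after the predictable variation of either normalised martingale has reached $2$. Then $F^k=\tO(\sqrt{J/T})$. The exponential local martingale with terminal value
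\[
\mathcal E=\exp\sum_k\Big(\int_0^TF^k\,dM^k-\int_0^T(e^{F^k}-1-F^k)\lambda^k(f^0)\Big)
\]
has second moments bounded by $e^{C(s^2+t^2)}$, so $\E_0\mathcal E=1$. On $\Omega'_T$ the integrands are not modified, and \eqref{barH} and \eqref{drift} give
\[
\log\mathcal E=sG_i+tG_j-(s^2+t^2)/2+o(1).
\]
Taking $s=\pm\ell$ and $t=0$ shows that $\Omega_T=\Omega_T'\cap\{\max_{j\in\B}|G_j|\le\ell\}$ is overwhelming. We also obtain the upper bound in (c) for $|s|,|t|\le2\ell$. It extends to all $s,t$, because $e^{sG_i}\le e^{s^2/2}$ on $\Omega_T$ when $|s|>2\ell$. Finally, if $|s|,|t|\le C\sqrt\ell$, then $\E_0[\mathcal E\one_{\Omega_T^c}]\le T^{C'}\P_0(\Omega_T^c)^{1/2}\to0$, which gives the matching lower bound.
\end{proof}

\section{Technical lemmas}\label{sec:tech}

We have used two standard inequalities. First, let a probability density on $\R^d$ be $e^{-W}$, where $W-\kappa\|\cdot\|^2/2$ is convex with values in $(-\infty,\infty]$ and $\kappa>0$. If $F$ is $1$-Lipschitz on the support, then \cite{BL,Le}
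\begin{equation}\label{conc}
\E\,e^{t(F-\E F)}\le e^{t^2/(2\kappa)}\qquad(t\in\R).
\end{equation}
Second, for predictable processes $F^k$ and positive numbers $x,\sigma,\kappa$, Bernstein's inequality for martingales \cite{DvZ} gives
\begin{equation}\label{bern}
\P_0\Big(\Big|\sum_k\int_0^TF^kdM^k\Big|\ge\sigma\sqrt{2x}+\kappa x,\ \ \sum_k\int_0^T(F_t^k)^2\lambda_t^k(f^0)dt\le\sigma^2,\ \ \sup_{k,t}|F_t^k|\le\kappa\Big)\le2e^{-x}.
\end{equation}
It was applied with $x=\ell^2$.

\begin{lemma}\label{lem:ma}
For $a>0$, $m_a$ is increasing, $m_a\le m_{a+1}$ and $m_a(y)\le y_++\sqrt a$. For $a\ge1$, $0<m_a'\le1$ and $m_a''$ is bounded; moreover $m_a(y)-y\to0$ and $m_a'(y)\to1$ as $y\to\infty$.
\end{lemma}

\begin{proof}
The variance of $\mathsf P_{a,y}$ is $m_a'=m_a(m_{a+1}-m_a)>0$. Integration by parts gives $m_am_{a+1}=a+ym_a$, so $m_a^2\le a+ym_a$. This proves the first sentence. For $a\ge1$, \eqref{conc} applies with $\kappa=1$. It bounds the variance by one and the third central moment $m_a''$ by a constant. If $u\sim\mathsf P_{a,y}$ with $y>0$, then $u-y$ has a density proportional to $(1+x/y)^{a-1}e^{-x^2/2}\one_{x>-y}$. The limits follow by dominated convergence.
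\end{proof}

\begin{lemma}\label{lem:mom}
Let $a\to0$ with $a\ge T^{-C}$, let $y_a=\sqrt{2\log(1/a)}$, and let $s=s_T\ge0$ be deterministic and bounded. Under $\P_0(\cdot\,|\,\Omega_T)$, uniformly in distinct $i,j\in\B$,
\begin{gather*}
(1-o(1))\,ay_ae^{-sy_a}\le\E\,m_a(G_j-s)\le\E\,m_a(G_j+s)\le(1+o(1))\,ay_ae^{sy_a},\\
\E\,m_a(G_i+s)\,m_a(G_j+s)\le(1+o(1))\,(ay_ae^{sy_a})^2 .
\end{gather*}
\end{lemma}

\begin{proof}
We have $az_a(0)\to1$ and $\epsilon:=m_a(0)=O(a)$. Convexity of $\log z_a$, and Jensen's inequality on $[y_a-\frac12,y_a+\frac12]$, give for all $y$
\[
z_a(y)\ge z_a(0)e^{\epsilon y},\qquad z_a(y)\ge cy_a^{-1}e^{y_ay-y_a^2/2}.
\]
Fix $p\ge1+\sup_Ts_T$ and take the geometric mean of these bounds, with weights $1-p/y_a$ and $p/y_a$. Since $a=e^{-y_a^2/2}$, we obtain $1/z_a(y)\le Ca\,e^{py_a-p'y}$ with $p'=p+(1-p/y_a)\epsilon$. Hence $m_a\le m_a^+$, where
\[
m_a^+(y)=\frac1{z_a(0)}\int_0^{y_a}u^ae^{(u-\epsilon)y-u^2/2}du+Ca\,e^{py_a}\int_{y_a}^\infty u^ae^{(u-p')y-u^2/2}du .
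\]
This is a positive mixture of exponentials in $y$. By Lemma \ref{lem:sto}(c), both upper bounds therefore reduce to the Gaussian computation
\[
\E\,m_a^+(G+s)\le(1+o(1))\,ay_ae^{sy_a}+Ca\,e^{sy_a}\int_{y_a}^\infty u^ae^{-(u-y_a)}du=(1+o(1))\,ay_ae^{sy_a}.
\]

For the lower bound, fix $\gamma\in(0,1/2)$ and put $y'=(1-\gamma)y_a$. Then
\[
z_a(y')\le z_a(0)+y'z_{a+1}(y')\le z_a(0)+Cy_a^2e^{y'^2/2}=(1+o(1))/a .
\]
Let $0\le u\le(1-2\gamma)y_a$. As $y_a\le C\sqrt\ell$, Lemma \ref{lem:sto}(c) gives $\E e^{uG_j-u^2/2}=1+o(1)$ and
\[
\E\big[e^{uG_j-u^2/2}\one_{G_j>y'}\big]\le\E\,e^{(u+1)G_j-u^2/2-y'}\le Ce^{-\gamma y_a}.
\]
Since $z_a$ is increasing,
\[
\E\,m_a(G_j-s)\ge\frac{e^{-sy_a}}{z_a(y')}\int_0^{(1-2\gamma)y_a}u^a\,\E\big[e^{uG_j-u^2/2}\one_{G_j\le y'}\big]du\ge(1-2\gamma-o(1))\,ay_ae^{-sy_a}.
\]
It remains to let $\gamma\to0$.
\end{proof}

\appendix
\section{Palm distributions}

By \cite{HO}, $N$ is a Poisson superposition of clusters. Roots of type $l$ arrive at rate $\nu^0_l$. An individual of type $l$ has a Poisson$(\rho^0_{l,k})$ number of children of type $k$, born after independent lags with density $h^0_{l,k}/\rho^0_{l,k}$. Let $p(\mathfrak t)$ be the arrival rate of clusters whose genealogy is the typed tree $\mathfrak t$. The branching is subcritical with Poisson offspring, so $\sum_{\mathfrak t}p(\mathfrak t)e^{c|\mathfrak t|}<\infty$. A cluster can meet $[-A,0)$ only if its root lies in $[-A|\mathfrak t|,0)$. Thus $n_0-1$ is dominated by a compound Poisson variable with an exponential moment, and $\P_0(n_0=1)>0$.

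Let $x=(l,k,y)$, and let $\iota$ be a vertex of type $l$ in $\mathfrak t$. Place $\iota$ at time $-y$, and place the other vertices by drawing independent lags along the edges. Remove $\iota$, and add an independent copy of $N$. Let $\Pa_{x,\mathfrak t,\iota}$ be the law of the measure $\omega^k_0$ built from this configuration, and put
\[
\Pa_x=\sum_{\mathfrak t}p(\mathfrak t)\sum_{\iota\text{ of type }l}\Pa_{x,\mathfrak t,\iota}.
\]
Mecke's formula for the Poisson process of clusters gives, for $F\ge0$,
\begin{equation}\label{mecke}
\E_0\sum_{x\in\omega^k_0,\ x\ne o_k}F(x,\omega^k_0-\delta_x)=\int\!\!\int F(x,\omega)\,\Pa_x(d\omega)\,dx ,
\end{equation}
where $x$ runs over the segments $(l,k)$, $1\le l\le K$. So $\Pa_x$ is the reduced Palm distribution multiplied by the mean intensity.\begin{lemma}\label{lem:palm}
Under (H), the following hold for each fixed $m\ge0$, uniformly in $x=(l,k,y)$ and $x'=(l,k,y')$.
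\begin{enumerate}
\item[(a)] $\int\omega(\X)^m\Pa_x(d\omega)\le C$, and both $\E_0[n_0^m\lambda^k_0(|g|)]$ and $\int\omega(\X)^m\omega(|g|)\Pa_x(d\omega)$ are at most $C\|g\|_1$.
\item[(b)] $\Pa_x(\{\delta_{o_k}\})\ge c$.
\item[(c)] $\int\omega(\X)\,|\Pa_x-\Pa_{x'}|(d\omega)\le C|y-y'|^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\Pa_{x,\mathfrak t,\iota}$ we have $\omega(\X)\le n_0'+|\mathfrak t|$, where $n_0'$ is a copy of $n_0$ that is independent of the lags. This gives the first bound in (a), and \eqref{mecke} then gives the second. For the third, the atom and the points of the independent copy are handled by the second bound. Every vertex other than $\iota$ is displaced from $\iota$ by a sum of independent signed lags, so its position has a density bounded by a constant. Summing over vertices and trees proves (a). Part (b) comes from the tree with a single vertex and the event $n_0'=1$.

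For (c), couple the two constructions for given $(\mathfrak t,\iota)$. Use the same copy of $N$, and the same lags on all edges not incident to $\iota$. For each neighbour of $\iota$, the two laws of its position are translates by $y-y'$ of a lag density or of its reflection. By (H), they can be coupled so as to agree except with probability $C|y-y'|^\beta$. If all the neighbours agree, then so do all the vertices other than $\iota$, and the two measures $\omega$ coincide. The left side of (c) is therefore at most
\[
C|y-y'|^\beta\sum_{\mathfrak t}p(\mathfrak t)\,|\mathfrak t|^2\big(\E_0n_0+|\mathfrak t|\big)\le C|y-y'|^\beta.\qedhere
\]
\end{proof}

\end{document}
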